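# The Exact Minimax Error for Sparse Multivariate Normal Means with an Unknown Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers estimation of $n$ normal mean vectors of dimension $k$, at most $q=n^{\beta+o(1)}$ of which are non-zero, when the common covariance matrix is completely unknown. We obtain the exact asymptotic minimax error under Mahalanobis loss whenever $k/\log n\to\infty$. The error has two sharp transitions. Ignorance of the covariance matrix costs nothing, even in the leading constant, when $(n-k)/q$ stays above $2/\beta-1$. Sparsity is of no use when this ratio stays below $3-2\beta$. We construct estimators attaining the minimax error throughout. We also show that the usual global-local priors, combined with an inverse Wishart prior, have infinite maximum risk at much smaller dimensions.

## 1 Introduction

The benchmark for estimating sparse normal means is due to Donoho et al. (1992). If at most $q=o(n)$ of $n$ scalar means are non-zero, the minimax error is $2q\log(n/q)(1+o(1))$. Van der Pas et al. (2014) and Ghosh and Chakrabarti (2017) measured global-local priors, including the horseshoe of Carvalho et al. (2010), against this benchmark. Qin and Ghosh (2024) proved that the same constant holds, and is attained by such priors, for mean vectors of fixed dimension $k$ under Mahalanobis loss. For growing $k$, the order of the error is the group sparsity rate $q\{k+\log(n/q)\}$ (Lounici et al., 2011).

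These results assume a known covariance matrix $\Sigma$. Mahalanobis loss is affine invariant, so it is natural to ask how much survives when nothing is assumed about $\Sigma$. There is only one observation per mean. The same data must therefore locate the signals and supply the metric in which their size is judged.

For $k=1$, an unknown common variance does not change the rate (Comminges et al., 2021). Bandyopadhyay and Ghosh (2026) study univariate global-local priors with unknown variances. In multivariate regression, Zhang and Ghosh (2019) obtain contraction rates with unknown $\Sigma$, assuming bounded eigenvalues and $k^2\log n=o(n)$. The phenomenon closest to ours was found by Verzelen (2012): sparse regression risks grow exponentially in the ratio of the entropy of the support to the sample size. His bounds leave the constants in the exponent undetermined.

We first find the exact asymptotic minimax error with no restriction on $\Sigma$ or on the size of the signals. For example, let $q\sim\sqrt n$ and $k=n-\mu\sqrt n$. The error is asymptotic to $qk$ if $\mu>3$, just as if both $\Sigma$ and the support were known. It is asymptotic to $nk$, the risk of the raw data, if $\mu<2$. One formula covers these ranges, the range between them, and both critical windows.

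We then construct asymptotically minimax estimators. Finally, we show that the global-local model of Qin and Ghosh (2024), completed by an inverse Wishart prior, breaks down when $qk$ exceeds a multiple of $n$.

Several ideas in the proofs have earlier sources. Selection by pairwise comparisons follows Birgé (1983). Shrinkage along a triangular decomposition follows James and Stein (1961). The strategy of making a problem invariant under the triangular group imitate a fully invariant one, by a choice of prior, is that of Giri, Kiefer and Stein (1963). Our lower bound also uses a truncated second moment, as in Banks et al. (2018), and a negatively spiked Gaussian matrix, as in Bandeira et al. (2020).

Section 2 gives the minimax error and the estimators. Section 3 concerns global-local priors, and Section 4 contains final remarks. Lemmas are proved in Appendix A and the theorems in Appendix B.

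## 2 Point Estimation with an Unknown Covariance Matrix

### 2.1 Asymptotic Minimax Error

Let $X_i\sim N_k(\theta_i,\Sigma)$ independently, $i=1,\dots,n$. Write $X$ and $\Theta$ for the $n\times k$ matrices with rows $X_i^\top$ and $\theta_i^\top$. Let $L_0[q]$ be the set of $\Theta$ with at most $q$ non-zero rows. With $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$, define

$$
\mathcal R(n,k,q)=\inf_{\widehat\Theta}\ \sup_{\Theta\in L_0[q],\ \Sigma\succ0}\ E_{\Theta,\Sigma}\sum_{i=1}^n\|\widehat\theta_i-\theta_i\|_\Sigma^2 .
$$

The estimator may not depend on $\Sigma$. Both $q$ and $k$ vary with $n$, and we assume

- **(I)** $\log q/\log n\to\beta\in(0,1)$;
- **(II)** $k/\log n\to\infty$.

Put $d=n-k-q$. For $d\ge1$, let

$$
\omega=e\Big(1+\frac qd\Big)\Big(1+\frac dq\Big)^{q/d},\qquad s=\omega\binom nq^{2/d},
$$

and let $s=\infty$ for $d\le0$. Define

$$
\varphi(x)=\int_0^1\frac{2tx}{2t+x}\,dt=x-\frac{x^2}{2}\log\Big(1+\frac2x\Big),\qquad \varphi(\infty)=1 .
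$$

This function is increasing and concave. It satisfies $\varphi(x)\le\min(x,1)$, and $\varphi(x)\sim x$ as $x\to0$.

**Theorem 1.** *Under (I) and (II), as $n\to\infty$,*

$$
\mathcal R(n,k,q)=k\,\max\{q,\ n\varphi(s/n)\}\,(1+o(1)). \tag{1}
$$

The quantity $s$ decreases in $d$. Also, $\omega$ is bounded when $d/q$ is bounded away from zero, and $(n/q)^{2q/d}\le s/\omega\le(en/q)^{2q/d}$. Hence, for some $c=c(\beta)>0$ and all large $n$,

$$
s\le n^2\ \Longrightarrow\ d\ge cq,\qquad\qquad s\ge q\ \Longrightarrow\ d\le q/c. \tag{2}
$$

If $d/q\to\gamma\in(0,\infty]$, the same bounds give $s=n^{2(1-\beta)/\gamma+o(1)}$. This yields the two transitions.

**Corollary 1.** *Assume (I), (II) and $(n-k)/q\to\mu\in[-\infty,\infty]$. Then*

$$
\mathcal R(n,k,q)\sim
\begin{cases}
qk, & \mu>2/\beta-1,\\[2pt]
ks=n^{1+2(1-\beta)/(\mu-1)+o(1)}, & 3-2\beta<\mu<2/\beta-1,\\[2pt]
nk, & \mu<3-2\beta .
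\end{cases}
$$

**Remark 1.** In the middle range, the least favorable signals are $q$ collinear vectors whose squared Mahalanobis norms add up to nearly $ks$. Each has squared norm of order about $ks/q\gg k$, and would be obvious if $\Sigma$ were known. A suitable covariance matrix conceals all of them together.

**Remark 2.** The error $\mathcal R$ is non-decreasing in $k$, because one can append independent noise coordinates to the data. Apply Theorem 1 with $k/\log n$ diverging arbitrarily slowly, and use the lower bound of Donoho et al. (1992). This gives $\mathcal R\asymp q\log(n/q)$ for $k=O(\log n)$. Thus, under (I), the order of the error is determined in every dimension.

### 2.2 Minimax Estimators

When $s/n\to\infty$, the estimator $X$ attains (1). Suppose therefore that $s=O(n)$. Fix $\epsilon\in(0,1/10]$ and write $\bar s=\max(q,s)$.

For a set $S$ of $q$ indices, $i\in S$, and any set $T$ of indices, define

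$$
D_i(S)=(d-1)X_i^\top\Big(\sum_{l\notin S}X_lX_l^\top\Big)^{-1}X_i,\qquad
U(S,T)=\sum_{i\in S\setminus T}\{D_i(S)-k\}_+ .
$$

If $S$ is the true support, $U(S,T)$ estimates the signal lost by keeping only the rows in $T$. For $|T|=q$, let

$$
H(T)=\max_{|S|=q}\frac{U(S,T)}{k\bar s\,a(S,T)},\qquad
a(S,T)=\begin{cases}\epsilon,&|S\cap T|>\epsilon^3q,\\ 1+\epsilon,&\text{otherwise.}\end{cases}
$$

The plausible supports are

$$
\mathcal T=\Big\{T:\ |T|=q,\ H(T)\le\max\big(1,\min_{|T'|=q}H(T')\big)\Big\}.
$$

Choose $T_1,\dots,T_p\in\mathcal T$ greedily, with pairwise intersections of size at most $\epsilon^3q$. Stop when no set can be added or when $p=p_0:=\lceil1/\epsilon\rceil+1$. All choices use a fixed ordering of the sets.

If $p=1$, put $\widehat T=T_1$. Otherwise, let $\widehat T$ consist of the indices lying in at least two of the chosen sets. The selection estimator is

$$
\widehat\theta_i^{\,\mathrm{sel}}=X_i\,\mathbf 1(i\in\widehat T).
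$$

When $s$ is of order $n$, the discarded rows contain enough signal that they should be shrunk instead. Given a set $T$, replace the rows of $X$ in $T$ by zero. Let $P_j$ be the projection onto the span of the first $j$ columns of the resulting matrix, with $P_0=0$. Call $T$ *balanced* if

$$
\|P_jx\|^2\le(j/n+\epsilon)\|x\|^2
$$

for every $j\le k$ and every $x\in\mathbb R^n$ with at most $q$ non-zero entries. Take a balanced $T\supset\widehat T$ with $|T|\le2q$, and put

$$
w_j=n+k-2j,\qquad a_j=\frac{w_j}{w_j+s},\qquad N=\sum_{j=1}^k a_j(P_j-P_{j-1}),\qquad \widehat\Theta^{\,\mathrm{tri}}=(I-N)X .
$$

If no such $T$ exists, put $\widehat\Theta^{\,\mathrm{tri}}=X$.

**Theorem 2.** *Assume (I), (II) and $s=O(n)$. Uniformly in $\Theta\in L_0[q]$ and $\Sigma\succ0$,*

$$
E\sum_i\|\widehat\theta_i^{\,\mathrm{sel}}-\theta_i\|_\Sigma^2\le(1+4\epsilon+o(1))\,k\max(q,s). \tag{3}
$$

*If $s/n\to x\in(0,\infty)$, then, again uniformly,*

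$$
E\sum_i\|\widehat\theta_i^{\,\mathrm{tri}}-\theta_i\|_\Sigma^2\le\{\varphi(x)+6\epsilon x+o(1)\}\,n^2. \tag{4}
$$

Letting $\epsilon\to0$ sufficiently slowly gives estimators attaining (1).

**Remark 3.** When $s/n\to x\in(0,\infty)$, no estimator equivariant under all nonsingular linear transformations is asymptotically minimax. Its maximum risk is at least $\{x/(1+x)+o(1)\}n^2$, and $x/(1+x)>\varphi(x)$ by Jensen's inequality. This is verified after the proof of Theorem 1.

## 3 Global-Local Priors with an Unknown Covariance Matrix

Consider the hierarchical model

- (i) $X_i\mid\theta_i,\Sigma\sim N_k(\theta_i,\Sigma)$, independently;
- (ii) $\theta_i\mid\lambda_i^2,\Sigma\sim N_k(0,\lambda_i^2\tau\Sigma)$, independently, where $\tau>0$;
- (iii) the $\lambda_i^2$ are independent, with a proper density bounded by a multiple of $(\lambda_i^2)^{-a-1}$, where $a>0$;
- (iv) $\Sigma$ has density proportional to $|\Sigma|^{-(\nu+k+1)/2}\exp\{-\operatorname{tr}(\Phi\Sigma^{-1})/2\}$, where $\nu>k-1$ and $\Phi\succ0$.

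This is the normal means version of the model of Zhang and Ghosh (2019). The posterior mean is $E(1-\kappa_i\mid X)X_i$, where $\kappa_i=(1+\lambda_i^2\tau)^{-1}$.

**Theorem 3.** *Suppose $q(k+2a)>n+\nu$. For every $\tau>0$ and every true $\Sigma$, the risk of the posterior mean is unbounded over $L_0[q]$.*

For instance, let $q=\sqrt n$ and $\nu\le n$. The maximum risk is then infinite for $k\ge2\sqrt n$, although the error $qk(1+o(1))$ is attainable up to $k=n-3.01\sqrt n$. The mechanism resembles the breakdown of multivariate $t$ estimates of scatter when many observations lie on a line (Kent and Tyler, 1991).

## 4 Final Remarks

Theorem 1 determines when an unknown covariance matrix affects sparse estimation, and by how much. Its exact constant requires polynomial sparsity and $k/\log n\to\infty$. The estimators use $q$ and search over subsets. The least favorable configuration is close to the planted sparse vector problem studied by Mao and Wein (2021), so efficient procedures may have different thresholds. We do not settle that question, or the question of finding a tractable prior that attains (1).

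## Appendix A Lemmas

Throughout, $K$ denotes a constant that may change from line to line. It may depend on $\beta$ and on fixed bounds for $d/q$, but not on $n$, $\Theta$ or $\Sigma$. The Frobenius, operator and trace norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The $r$-dimensional standard Wishart law with $\nu$ degrees of freedom is $\mathcal W_r(\nu)$.

We use the following standard facts (Laurent and Massart, 2000; Davidson and Szarek, 2001; Muirhead, 1982, Chapter 3).

- **(F1)** $P(\chi^2_\nu>\nu+2\sqrt{\nu x}+2x)\le e^{-x}$ and $P(\chi^2_\nu<\nu-2\sqrt{\nu x})\le e^{-x}$.
- **(F2)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\sqrt{2x}$ with probability at most $e^{-x}$. For a standard Gaussian $\nu\times r$ matrix with $\nu\ge r$, the singular values lie between $\sqrt\nu\pm(\sqrt r+\sqrt{2x})$. Each side fails with probability at most $e^{-x}$.
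- **(F3)** If $G\sim\mathcal W_k(k+d)$ and $Q$ has $r$ orthonormal columns, then $(Q^\top G^{-1}Q)^{-1}\sim\mathcal W_r(r+d)$. For $d>1$, $EG^{-1}=I/(d-1)$.
- **(F4)** A standard Gaussian $n\times k$ matrix, $k\le n$, equals $WR$, where $W$ is a uniform orthonormal frame and $R$ is upper triangular. The frame and the entries of $R$ are independent, with $R_{jj}\sim\chi_{n-j+1}$ and $R_{jl}\sim N(0,1)$ for $l>j$.

### A.1 Lemmas for the Upper Bound

The first lemma uses the argument of Perlman and Olkin (1980).

**Lemma 1.** *Let $Z$ be a standard Gaussian $\nu\times k$ matrix, $\nu\ge k$, and let $M$ be fixed. If $f$ is a bounded, coordinatewise non-increasing function of the ordered singular values, then $Ef(M+Z)\le Ef(Z)$.*

*Proof.* The ordered singular values of $Z$ have density proportional to

$$
\prod_i x_i^{\nu-k}e^{-x_i^2/2}\prod_{i<j}(x_j^2-x_i^2)_+ .
$$

This density is log-supermodular. By the FKG inequality, non-decreasing functions are therefore non-negatively correlated under it (Karlin and Rinott, 1980).

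The likelihood ratio for the singular values of $M+Z$ is

$$
e^{-\|M\|_F^2/2}\,E\exp\operatorname{tr}\{M^\top Q_1\operatorname{diag}(x)Q_2^\top\},
$$

where $Q_1,Q_2$ are independent uniform frames. It is even and convex in each $x_i$, and hence non-decreasing for $x_i\ge0$. Its covariance with $f$ is thus non-positive. ∎

The next lemma refines the density calculations of Szarek (1991) and Chen and Dongarra (2005) to the form needed here.

**Lemma 2.** *Let $\ell_1\le\dots\le\ell_r$ be the eigenvalues of a $\mathcal W_r(r+d)$ matrix, where $r\le q$ and $d\ge1$. For $y\ge2$,*

$$
P\{\ell_j\le d/(\omega y)\}\le y^{-jd/2}.
$$

*Proof.* The joint density is $\mathcal Z_{r,d}^{-1}\prod_i\ell_i^{(d-1)/2}e^{-\ell_i/2}\prod_{i<l}(\ell_l-\ell_i)$, where

$$
\mathcal Z_{r,d}=2^{r(r+d)/2}\pi^{-r/2}\prod_{i=1}^r\Gamma(i/2)\Gamma((d+i)/2).
$$

For $i\le j<l$, bound $\ell_l-\ell_i$ by $\ell_l$. On $\{\ell_j\le x\}$, bound $\exp(-\sum_{i\le j}\ell_i/2)$ by $\exp\{t(jx-\sum_{i\le j}\ell_i)/2\}$, where $t=(d+j)/x$. Integrating the two groups of eigenvalues separately gives

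$$
P(\ell_j\le x)\le\Big(\frac{ex}{d+j}\Big)^{jb}\frac{\mathcal Z_{j,d}\,\mathcal Z_{r-j,d+2j}}{\mathcal Z_{r,d}}
=\Big(\frac{ex}{d+j}\Big)^{jb}\prod_{i=1}^j\frac{\Gamma(i/2)\Gamma(a+b+i/2)}{\Gamma(a+i/2)\Gamma(b+i/2)},
$$

where $a=(r-j)/2$ and $b=(d+j)/2$.

The factors are non-increasing in $i$, because the digamma function is concave. For $z\ge0$, we have $\sqrt\pi\le\Gamma(z+1/2)(e/z)^z\le\sqrt{2\pi}$. Each factor is therefore at most

$$
\sqrt2\,\frac{(a+b)^{a+b}}{a^ab^b}\le\sqrt2\,(\omega/e)^b .
$$

The last step uses $a/b\le q/d$ and the monotonicity of $t\mapsto(1+t)(1+1/t)^t$. Taking $x=d/(\omega y)$ gives the bound $2^{j/2}y^{-j(d+j)/2}\le y^{-jd/2}$. ∎

The statistics $D_i(S)$ are invariant under nonsingular linear transformations. In the next two lemmas we may therefore take $\Sigma=I$. Let $S_0$ be a set of $q$ indices containing the true support.

**Lemma 3.** *Suppose $d\ge\max(cq,3)$. For every $|S|=q$ and $x\ge q$,*

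$$
P\{U(S,S_0)>\Psi(x)\}\le(q+3)e^{-x},
$$

*where, with $\psi(y)=y+\sqrt y\,\log_2y$,*

$$
\Psi(x)=K\Big\{\sqrt{qkx}+x+\sqrt{(k+x)(qk+x)x/d}\Big\}+(\sqrt k+3\sqrt x)^2\,\omega\,\psi(e^{2x/d}).
$$

*Proof.* The rows in $S\setminus S_0$ are standard Gaussian and independent of $G=\sum_{l\notin S}X_lX_l^\top$. Given $G$, the upper tail probabilities of $U(S,S_0)$ are non-increasing functions of its eigenvalues. By Lemma 1, and after adding non-negative terms, it suffices to treat

$$
U_0=\sum_{i=1}^q\{(d-1)Z_i^\top G^{-1}Z_i-k\}_+ ,
$$

where $G\sim\mathcal W_k(k+d)$ is independent of the standard Gaussian $q\times k$ matrix $Z$.

Put $r=\min(q,k)$ and write $Z=FQ^\top$, where $Q$ has $r$ orthonormal columns. By (F3), $Q^\top G^{-1}Q=V^{-1}$, where $V\sim\mathcal W_r(r+d)$ is independent of $Z$. Let $\ell_j$ be the eigenvalues of $V$. Set $\ell_0=d/(2\omega)$ and $f(\ell)=1/\max(\ell,\ell_0)$. For $J\subset\{1,\dots,q\}$, let $B_J=\sum_{i\in J}F_iF_i^\top$, where $F_i^\top$ is the $i$th row of $F$. Then

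$$
U_0\le\max_J\big[(d-1)\operatorname{tr}\{B_Jf(V)\}-k|J|\big]+\|Z\|_{op}^2\sum_{j:\,\ell_j<\ell_0}\frac d{\ell_j}. \tag{5}
$$

Since $2^qe^{-2x}\le e^{-x}$, (F1) shows that

$$
\operatorname{tr}B_J\le k|J|+K(\sqrt{qkx}+x)\quad\text{for all }J,
$$

except with probability $e^{-x}$. By (F2), $\|Z\|_{op}\le\sqrt k+3\sqrt x$, except with probability $e^{-x}$. When both bounds hold, $\|B_J\|_F^2\le\|Z\|_{op}^2\operatorname{tr}B_J\le K(k+x)(qk+x)$.

Write $V=Y^\top Y$ with $Y$ standard Gaussian. The scalar function $t\mapsto f(t^2)$ is $2\ell_0^{-3/2}$-Lipschitz. Its action on symmetric matrices has the same Lipschitz constant in Frobenius norm. Apply it to $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Since $\omega$ is bounded, this shows that $Y\mapsto f(Y^\top Y)$ is $Kd^{-3/2}$-Lipschitz. Also $Ef(V)\preceq I/(d-1)$. Conditioning on $Z$ and using (F2), we get

$$
(d-1)\operatorname{tr}\{B_Jf(V)\}\le\operatorname{tr}B_J+K\|B_J\|_F\sqrt{x/d}\quad\text{for all }J,
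$$

except with probability $e^{-x}$.

Finally, put $y=e^{2x/d}$. By Lemma 2, except with probability $qe^{-x}$, we have $d/(\omega\ell_j)<\max(2,y^{1/j})$ for every $j$. On this event, $\ell_j<\ell_0$ implies $j<\log_2y$. The last sum in (5) is then at most $\omega\psi(y)$. Combining the four bounds proves the lemma. ∎

**Lemma 4.** *Under the assumptions of Theorem 2, uniformly in $\Theta\in L_0[q]$,*

$$
E\big[H(S_0)^2\,\mathbf 1\{H(S_0)>1\}\big]\to0 .
$$

*Proof.* By (2), $d\ge cq$. Let

$$
x_1=\log\Big\{(q+3)\binom nq\Big\}\sim q\log(n/q),\qquad x_0=(1-\epsilon^3/2)x_1 .
$$

For large $n$, the number of sets $S$ with $|S\cap S_0|>\epsilon^3q$ is at most

$$
\binom nq2^q(q/n)^{\epsilon^3q}\le e^{x_0}/(q+3).
$$

At $x\le x_1$, the first term of $\Psi(x)$ is $o(qk)$. Indeed, $x_1=o(qk)$ by (II), and $kd\ge(n-q)/2$ gives

$$
\frac{(k+x_1)x_1}{qkd}=O\Big(\frac{\log n}{d}+\frac{q\log^2n}{n}\Big)\to0 .
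$$

Next, $\omega e^{2x_1/d}=s(1+o(1))$. It follows that

$$
\omega\psi(e^{2x_1/d})\le(1+o(1))\bar s,\qquad \omega\psi(e^{2x_0/d})\le Ks^{1-\epsilon^3/2}=o(\bar s).
$$

If $k\ge n/2$, then $(\sqrt k+3\sqrt{x_1})^2\sim k$. If $k<n/2$, then $s=O(1)$, and the second term of $\Psi(x_1)$ is $O(k+x_1)=o(qk)$. In both cases,

$$
\Psi(x_1)\le(1+o(1))k\bar s,\qquad \Psi(x_0)=o(k\bar s).
$$

For $x\ge q$, logarithmic differentiation gives $\Psi(x+t)\le e^{Kt/q}\Psi(x)$. Apply Lemma 3 at $x_0+t$ to the sets with large intersection, and at $x_1+t$ to the others. For large $n$,

$$
P\Big\{H(S_0)>\frac{1+\epsilon/2}{1+\epsilon}\,e^{Kt/q}\Big\}\le2e^{-t}\qquad\text{for all }t\ge0 .
$$

Integrating this bound and using $q\to\infty$ completes the proof. ∎

### A.2 Lemmas for the Lower Bound

The first lemma is a case of the Hunt–Stein theorem (Kiefer, 1957). Let $\mathcal G$ be the group of $k\times k$ upper triangular matrices with positive diagonal.

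**Lemma 5.** *If some estimator has maximum risk at most $r<\infty$, then so does an estimator satisfying $\widehat\Theta(XT)=\widehat\Theta(X)T$ almost everywhere, for each $T\in\mathcal G$. For $k\le n$, such an estimator has the form $\widehat\Theta(WR)=B(W)R$ almost everywhere, where $WR$ is the decomposition in (F4).*

*Proof.* The estimators with maximum risk at most $r$ form a bounded convex subset of $L^2(P_{0,I})$. This set is closed by Fatou's lemma, and hence weakly compact. It is preserved by the affine maps $\widehat\Theta(X)\mapsto\widehat\Theta(XT)T^{-1}$. These maps are weakly continuous on it, since its weak topology is generated by compactly supported continuous test functions.

The group $\mathcal G$ is solvable. The Markov–Kakutani theorem, applied along its derived series, gives a common fixed point. For $k\le n$, Fubini's theorem then shows that $\widehat\Theta(WR)R^{-1}$ is almost everywhere a function of $W$ alone. ∎

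**Lemma 6.** *Let $k<n$, let $R$ be as in (F4), and put $\Lambda=\operatorname{diag}(w_1,\dots,w_k)$. There is a random vector $u$, independent of $R$, such that*

$$
g:=Ru\sim N_k(0,I),\qquad E(RR^\top\mid g)=\Lambda+gg^\top .
$$

*Proof.* Realize $R_{jj}$ as $\|\zeta_j\|$, where $\zeta_j\sim N_{n-j+1}(0,I)$. For $j=k,k-1,\dots,1$, define

$$
t_j=\Big(1-\sum_{l>j}u_l^2\Big)^{1/2},\qquad u_j=t_j\,\zeta_{j1}/\|\zeta_j\| .
$$

The vector $u$ depends only on the directions of the $\zeta_j$, so it is independent of $R$.

The vectors $z_j=(\zeta_j,R_{j,j+1},\dots,R_{jk})$ are independent and standard Gaussian, of dimensions $w_j+1$. Moreover,

$$
g_j=t_j\zeta_{j1}+\sum_{l>j}u_lR_{jl}
$$

is the coordinate of $z_j$ along a unit vector determined by $z_{j+1},\dots,z_k$. Thus $g_j$ is standard normal and independent of those vectors. It follows that $g\sim N_k(0,I)$, and that $(g_1,\dots,g_{j-1})$ is independent of $(z_j,\dots,z_k)$.

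Condition on $g$ and $z_{j+1},\dots,z_k$. Then $(RR^\top)_{jj}=\|z_j\|^2$ has mean $w_j+g_j^2$. For $l>j$, the entry $R_{jl}$ has mean $g_ju_l$. Hence, for $i>j$, the entry $(RR^\top)_{ji}$ has mean $g_j\sum_{l\ge i}u_lR_{il}=g_jg_i$. ∎

We now define a prior $\pi$ on sparse unit vectors. Put $\eta=(\log n)^{-1/8}$ and choose a set $S$ of $q$ indices uniformly. Draw $v$ uniformly from the unit sphere of $\mathbb R^S$, conditioned on

$$
\eta\le\sqrt q\,|v_i|\le1/\eta\qquad(i\in S). \tag{6}
$$

The conditioning event has probability at least

$$
P\{2\eta\le|N(0,1)|\le1/(2\eta)\}^q-P\{\chi_q^2\notin[q/4,4q]\}=e^{-o(q)}.
$$

Given the magnitudes, the signs of $v$ are independent and uniform. Also $Evv^\top=I/n$.

**Lemma 7.** *Assume (I) and $d\asymp q$. Fix $\delta\in(0,1)$ and put $\sigma=(1-\delta)s$. Let $v\sim\pi$. Given $v$, let the $n\times k$ orthonormal frame $W$ have density proportional to*

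$$
\{1+\sigma\|(I-WW^\top)v\|^2\}^{-n/2} \tag{7}
$$

*with respect to the uniform law. Then $E\|E(vv^\top\mid W)-I/n\|_*\to0$.*

*Proof.* Write $m=n-k=q+d$. Note that $\sigma\to\infty$ and $\log\sigma=O(\log n)$.

Given $v$, let $A$ have $m$ independent $N_n(0,(I+\sigma vv^\top)^{-1})$ rows. Its likelihood ratio with respect to the standard Gaussian law $P_0$ is

$$
\mathcal L(v)=(1+\sigma)^{m/2}\exp(-\sigma\|Av\|^2/2).
$$

Let $W$ be a uniformly chosen orthonormal basis of $\ker A$. Under $P_0$, given $W$, we have $\|Av\|^2\sim\|(I-WW^\top)v\|^2\chi_n^2$. Thus $E_0\{\mathcal L(v)\mid W\}$ is proportional to (7). By Jensen's inequality, it suffices to prove the lemma with $A$ in place of $W$.

*Step 1: the likelihood of the true support.* Put $\mathcal L_S=E_\pi\{\mathcal L(v)\mid S\}$ and $t_*=\binom nq(1-\delta)^{d/4}$. We show that, under the joint law of $(S,v,A)$,

$$
P(\mathcal L_S>t_*)\to0. \tag{8}
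$$

Let $A_S$ consist of the columns in $S$, let $M=\sigma A_S^\top A_S$, and regard $v$ as a vector in $\mathbb R^S$. Then

$$
M=\sigma(I+\sigma vv^\top)^{-1/2}\,G\,(I+\sigma vv^\top)^{-1/2},\qquad G\sim\mathcal W_q(m).
$$

The eigenvalues of $M^{-1}$ are those of $\sigma^{-1}G^{-1}+G^{-1/2}vv^\top G^{-1/2}$. By (F2) and (F3), $\|G^{-1}\|_{op}=O_P(1/q)$ and $1/(v^\top G^{-1}v)\sim\chi^2_{d+1}$. So the largest eigenvalue of $M^{-1}$ is $(1+o_P(1))/d$, and the others are uniformly $O_P(1/(\sigma q))$.

Put $t=\lambda_{\min}(M)-1$. Then $t=d+o_P(q)$ and $\log\det(M-tI)=\log\det M+o_P(q)$. By (F4),

$$
\log\det M=q\log\sigma+m\log m-d\log d-q+o_P(q).
$$

For $x$ uniform on the unit sphere of $\mathbb R^q$ and $M'\succ0$, polar integration gives $E(x^\top M'x)^{-q/2}=(\det M')^{-1/2}$. Also $e^{-z/2}\le(q/e)^{q/2}z^{-q/2}$ for $z>0$. Since (6) has probability $e^{-o(q)}$,

$$
\mathcal L_S\le e^{o(q)}(1+\sigma)^{m/2}e^{-t/2}(q/e)^{q/2}\det(M-tI)^{-1/2}.
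$$

Now $d\log\omega=d+m\log m-d\log d-q\log q$. Therefore

$$
2\log\mathcal L_S\le d\log(\sigma/\omega)+o_P(q)=2\log\binom nq+d\log(1-\delta)+o_P(q),
$$

which proves (8).

*Step 2: a second moment bound.* Let $\widetilde C=E_\pi[\mathcal L(v)vv^\top\mathbf 1(\mathcal L_S\le t_*)]$. We claim that

$$
E_0\|\widetilde C\|_F^2\le(1+o(1))/n. \tag{9}
$$

Expand the left side using independent draws $(S,v)$ and $(S',v')$. Put $\rho=v^\top v'$ and $J=|S\cap S'|$. The integrand is non-negative, and

$$
E_0\mathcal L(v)\mathcal L(v')=\Big\{1-\frac{\sigma^2\rho^2}{(1+\sigma)^2}\Big\}^{-m/2}\le(1-\rho^2)^{-m/2}.
$$

We split the expectation at $J_0=\eta^4q^2/(8m)$ and $J_1=q-q/\log^2n$.

First, suppose $J\le J_0$. By (6), $|\rho|\le J/(\eta^2q)\le1/2$. Hence

$$
\rho^2(1-\rho^2)^{-m/2}\le\rho^2+m\rho^4e^{m\rho^2}.
$$

Given supports and magnitudes, $\rho$ is a sum of independent signs whose squared coefficients total at most $\varsigma^2=J/(\eta^4q^2)\le1/(8m)$. Hoeffding's inequality bounds the conditional mean of $\rho^4e^{m\rho^2}$ by $K\varsigma^4$. We have $E\rho^2=1/n$ and $EJ^2\le q^2/n+q^4/n^2$. This range therefore contributes at most

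$$
\frac1n+K\log n\Big(\frac1{qn}+\frac q{n^2}\Big)=\frac{1+o(1)}n .
$$

Second, suppose $J_0<J<J_1$. Then $1-\rho^2\ge\sum_{i\in S\setminus S'}v_i^2\ge(\log n)^{-3}$. By convexity of $-\log(1-z)$,

$$
-\log(1-\rho^2)\le K\rho^2\log\log n\le\frac{KJ\log\log n}{\eta^2q}.
$$

Thus $(1-\rho^2)^{-m/2}\le n^{o(J)}$, uniformly in this range. For $j>J_0$,

$$
P(J=j)\le\binom qj(q/n)^j\le n^{-(1-\beta-o(1))j}.
$$

The contribution of this range is $o(1/n)$.

Third, suppose $J\ge J_1$. Each pair of supports contributes at most $E_0[\mathcal L_S\mathcal L_{S'}\mathbf 1(\mathcal L_S\le t_*)]\le t_*$. For each $S$, there are at most $(q+1)n^{2q/\log^2n}=e^{o(q)}$ such sets $S'$. The contribution is at most $e^{o(q)}(1-\delta)^{d/4}=o(1/n)$. This proves (9).

*Step 3: conclusion.* By (8), $E_0\operatorname{tr}\widetilde C\to1$. Hence (9) gives

$$
E_0\|\widetilde C-I/n\|_*^2\le nE_0\|\widetilde C\|_F^2-2E_0\operatorname{tr}\widetilde C+1\to0 .
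$$

Let $\bar C=E_\pi[\mathcal L(v)vv^\top]$. The matrix $\bar C-\widetilde C$ is positive semidefinite, and its expected trace tends to zero by (8). Thus $E_0\|\bar C-I/n\|_*\to0$. Finally,

$$
E\|E(vv^\top\mid A)-I/n\|_*=E_0\|\bar C-(\operatorname{tr}\bar C)I/n\|_*\le2E_0\|\bar C-I/n\|_*\to0 .\qquad∎
$$

## Appendix B Proofs of the Main Theorems

### B.1 Proofs for Section 2

Suppose $k\le n-2$ and $k\sim n$. Comparison with an integral gives, uniformly in $\sigma>0$,

$$
\sum_{j=1}^k\frac{w_j\sigma}{w_j+\sigma}=(1+o(1))\,n^2\varphi(\sigma/n)\asymp n\min(\sigma,n). \tag{10}
$$

**Proof of Theorem 2.** Both estimators are equivariant under $\mathcal G$. By the Cholesky decomposition, we may take $\Sigma=I$ and write $X=\Theta+Z$.

*Proof of (3).* Put $\widehat U=U(S_0,\widehat T)$ and $H_+=\max\{1,H(S_0)\}$. Every $T\in\mathcal T$ has $H(T)\le H_+$.

If $p\ge2$, then $|\widehat T|\le\binom{p_0}{2}\epsilon^3q\le\epsilon q$. Moreover, an index outside $\widehat T$ lies outside at least $p-1$ of the chosen sets. Therefore

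$$
(p-1)\widehat U\le\sum_{l=1}^pU(S_0,T_l). \tag{11}
$$

For every value of $p$, it follows that $k|\widehat T|+\widehat U\le4H_+k\bar s$.

Suppose now that $H(S_0)\le1$. Then $S_0\in\mathcal T$. If $p<p_0$, the stopping rule implies that $|S_0\cap T_l|>\epsilon^3q$ for some $l$. For this $l$, $U(S_0,T_l)\le\epsilon k\bar s$. There are three cases.

- If $p=1$, then $|\widehat T|=q$ and $\widehat U\le\epsilon k\bar s$.
- If $2\le p<p_0$, then (11) gives $\widehat U\le(1+2\epsilon)k\bar s$.
- If $p=p_0$, then (11) gives $\widehat U\le(1+\epsilon)^2k\bar s$.

In each case, $k|\widehat T|+\widehat U\le(1+4\epsilon)k\bar s$. By Lemma 4,

$$
E(k|\widehat T|+\widehat U)\le(1+4\epsilon+o(1))k\bar s,\qquad E\widehat U^2\le K(k\bar s)^2. \tag{12}
$$

The loss of the selection estimator is $\sum_{i\in\widehat T}\|Z_i\|^2+\Delta$, where $\Delta=\sum_{i\notin\widehat T}\|\theta_i\|^2$. By (F1) and (II),

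$$
E\sum_{i\in\widehat T}\|Z_i\|^2\le kE|\widehat T|+qE\max_i(\|Z_i\|^2-k)_+=kE|\widehat T|+o(qk). \tag{13}
$$

For $i\in S_0$, (F3) gives $D_i(S_0)=(d-1)\|X_i\|^2/V_i$ with $V_i\sim\chi^2_{d+1}$. Put $\zeta=\max\{1,\max_{i\in S_0}V_i/(d-1)\}$. By (F1) and a union bound, $E(\zeta-1)^2\to0$. Write $\theta_i^\top Z_i=\|\theta_i\|\xi_i$, with $\xi_i$ standard normal. Then

$$
(1-k^{-1/2})\|\theta_i\|^2-\sqrt k\,\xi_i^2+\|Z_i\|^2\le\|X_i\|^2\le\zeta k+\zeta\{D_i(S_0)-k\}_+ .
$$

Summing over $S_0\setminus\widehat T$ gives

$$
(1-k^{-1/2})\Delta\le\zeta\widehat U+(\zeta-1)qk+\sum_{i\in S_0}\Big\{\sqrt k\,\xi_i^2+\big|k-\|Z_i\|^2\big|\Big\}.
$$

The last sum has mean $O(q\sqrt k)$. By (12) and the Cauchy–Schwarz inequality, $E\Delta\le E\widehat U+o(k\bar s)$. Together with (12) and (13), this proves (3).

*Proof of (4).* Here $k\sim n$ by (2), and (3) gives $E\Delta\le(1+4\epsilon+o(1))ns$.

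We first show that a balanced set exists with probability tending to one. Fix $T\supset S_0$ with $|T|\le2q$. The range of $P_j$ is a uniform subspace of $\mathbb R^{T^c}$ of dimension $\min(j,n-|T|)$. For a fixed unit vector $z$, (F1) gives

$$
P(\|P_jz\|^2>j/n+\epsilon/2)\le2e^{-c_\epsilon n}
$$

for some $c_\epsilon>0$ and large $n$. Take a union bound over $j$, $T$, supports of size $q$, and an $\epsilon/4$-net of the unit sphere of each support. There are only $e^{O(q\log n)}=e^{o(n)}$ events. Hence, with probability tending to one, all such $T$ are balanced, including $\widehat T\cup S_0$. On the event that no balanced set is available, the loss is $\|Z\|_F^2$. This event contributes $o(n^2)$ to the risk.

When a balanced set is used, the estimation error is $(I-N)Z-N\Theta$. We bound the two squared norms and the cross term.

The $a_j$ decrease. With $a_{k+1}=0$, we have $N^2=\sum_j(a_j^2-a_{j+1}^2)P_j$. The matrix $N$ annihilates the coordinates in $T$, and each column of $\Theta$ has at most $q$ non-zero entries. Balance therefore gives

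$$
\|N\Theta\|_F^2\le\Big(\frac1n\sum_ja_j^2+\epsilon\Big)\Delta .
$$

Let $P_j^0$ and $N^0$ be defined from the columns of $Z$ itself. The matrix defining $P_j$ differs from $Z$ in at most $3q$ rows. So the range of $P_j$ contains a subspace of codimension at most $3q$ in the range of $P_j^0$. Consequently,

$$
\|P_jZ\|_F^2\ge\|P_j^0Z\|_F^2-3q\|Z\|_{op}^2 .
$$

The numbers $b_j=2a_j-a_j^2$ decrease and lie in $[0,1]$, and $(I-N)^2=I-\sum_j(b_j-b_{j+1})P_j$. Hence

$$
\|(I-N)Z\|_F^2\le\|(I-N^0)Z\|_F^2+3q\|Z\|_{op}^2 .
$$

By (F4), the right side has mean $\sum_j(1-a_j)^2(w_j+1)+O(qn)$.

The rank of $N\Theta$ is at most $q$. The cross term is therefore at most $2\|Z\|_{op}\sqrt{q\Delta}$, which has mean $o(n^2)$.

Finally, $(1-a_j)^2w_j+sa_j^2=w_js/(w_j+s)$. The risk is thus at most

$$
(1+4\epsilon)\sum_j\frac{w_js}{w_j+s}+2\epsilon ns+o(n^2).
$$

Now (10) and $\varphi(x)\le x$ give (4). ∎

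**Proof of Theorem 1.** It suffices to consider subsequences along which $s/n$ converges in $[0,\infty]$. The upper bound follows from (3) if the limit is zero, from (4) if it is finite and positive, and from the estimator $X$ otherwise.

For the lower bound, first fix $\Sigma=I$ and the support. The minimax risk for an unrestricted normal mean of dimension $qk$ is $qk$, so $\mathcal R\ge qk$. This settles the case $s\le q$. The main task is to prove

$$
\mathcal R(n,k,q)\ge(1-o(1))\,n^2\varphi(s/n)\qquad\text{when }d\asymp q. \tag{14}
$$

By Lemma 5, we need only consider estimators $\widehat\Theta=B(W)R$, where $X=WR$.

*Step 1: the prior.* Fix $\delta\in(0,1)$ and put $\sigma=(1-\delta)s$. Independently draw $v\sim\pi$, $\chi\sim\chi_n$, and $u$ with the marginal law in Lemma 6. Set

$$
b=\sqrt\sigma\,u,\qquad y=\chi\sqrt{1+\|b\|^2}\;v,\qquad \Sigma=(I+bb^\top)^{-1},\qquad \Theta=\frac{yb^\top}{1+\|b\|^2}.
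$$

Then $\Theta\in L_0[q]$ and $\Theta\Sigma^{-1}=yb^\top$. Expanding the loss gives

$$
\sum_i\|\widehat\theta_i-\theta_i\|_\Sigma^2=\|\widehat\Theta\|_F^2+\|\widehat\Theta b-y\|^2-\chi^2. \tag{15}
$$

*Step 2: the joint distribution.* Complete $W$ uniformly at random to an orthogonal matrix $O$. Put $h=O^\top y=(h_1,h_2)$, where $h_1=W^\top y\in\mathbb R^k$.

Applying the same orthogonal transformation to $v$ and to the noise matrix transforms $O$ in the same way and leaves $(R,b,h)$ unchanged. This has two consequences. The law of $(R,b,h)$ given $v$ does not depend on $v$. Also, given $(v,R,b,h)$, the matrix $O$ is uniform subject to $Oh/\|h\|=v$. In particular, $O$ and $(R,b)$ are conditionally independent given $h$.

To compute the law of $(R,b,h)$, we may therefore take $v$ uniform on the whole sphere. Then $\chi v$ is standard Gaussian. A covariance calculation shows that, given $b$, the matrix $X$ and the vector $y-Xb$ are independent and standard Gaussian. Thus $R$ is as in (F4) and is independent of $u$. By Lemma 6,

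$$
Rb=\sqrt\sigma\,g,\qquad h=(\sqrt\sigma\,g,0)+\xi,
$$

where $\xi\sim N_n(0,I)$ is independent of $(R,u)$. With $\vartheta=\sigma/(1+\sigma)$, it follows that

$$
h\sim N_n\big(0,\operatorname{diag}((1+\sigma)I_k,I_{n-k})\big),\qquad E(Rb\mid h)=\vartheta h_1,\qquad E(RR^\top\mid h)\succeq\Lambda. \tag{16}
$$

The direction of $h$ has density proportional to $(1+\sigma\|z_2\|^2)^{-n/2}$ at a unit vector $(z_1,z_2)$. Given $v$, the density of $O$ is this function evaluated at $O^\top v$. Hence $W$ has exactly the conditional density (7).

*Step 3: the Bayes risk.* Return to $v\sim\pi$, and write $B=B(W)$. By (15), (16), conditional independence and Jensen's inequality, the Bayes risk is at least

$$
E\operatorname{tr}(B\Lambda B^\top)+E\|(\vartheta BW^\top-I)y\|^2-n. \tag{17}
$$

Put $C=E(yy^\top\mid W)/\sigma$ and $\Lambda_W=W\Lambda W^\top+I-WW^\top$. For positive semidefinite $C'$, define

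$$
\begin{aligned}
F(C')&=\min_M\big[\operatorname{tr}(M\Lambda_WM^\top)+\sigma\operatorname{tr}\{(M-I)C'(M-I)^\top\}\big]\\
&=\operatorname{tr}\{\Lambda_W-\Lambda_W(\Lambda_W+\sigma C')^{-1}\Lambda_W\}.
\end{aligned}
$$

The choice $M=\vartheta BW^\top$ shows that (17) is at least $EF(C)-n$.

Since $\|y\|=\|h\|$, $k\sim n$ and $\sigma\to\infty$, (16) gives $E\big|\|y\|^2/\sigma-n\big|=o(n)$. Lemma 7 now yields $E\|C-I\|_*=o(n)$.

Let $P$ project onto the eigenspaces of $C$ with eigenvalue at least $1-\delta$. Its corank $r$ is at most $\|C-I\|_*/\delta$, so $Er=o(n)$. The variational formula gives $F(C)\ge(1-\delta)F(P)$.

The matrices inside the last trace for $C'=I$ and $C'=P$ are both positive semidefinite. Their difference is positive semidefinite, has rank at most $r$, and has norm at most $\min(\sigma,2n)$. Therefore

$$
EF(C)\ge(1-\delta)\Big\{\sum_{j=1}^k\frac{w_j\sigma}{w_j+\sigma}-o(n)\min(\sigma,2n)\Big\}.
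$$

By (10) and the concavity of $\varphi$, the Bayes risk is at least $\{(1-\delta)^2-o(1)\}n^2\varphi(s/n)$. Since $\delta$ is arbitrary, (14) follows.

*Step 4: the remaining dimensions.* By (2), (14) settles the case $q<s\le n^2$.

Suppose $s>n^2$ and $k\le n$. Let $k'=n-q-\lceil3(1-\beta)q/2\rceil$. The corresponding value of $s$ is $n^{4/3+o(1)}$, so $k'\le k$ for large $n$. Monotonicity in $k$ and (14) give

$$
\mathcal R(n,k,q)\ge\mathcal R(n,k',q)\ge(1-o(1))n^2\ge(1-o(1))nk .
$$

Finally, suppose $k>n$. Write $X=(Y,x)$, where $x$ is the last column. Almost surely, $Y$ has rank $n$. Take an equivariant estimator $(A_1,A_2)$ from Lemma 5, partitioned in the same way. For almost every $(Y,x,b)$,

$$
A_1(Y,x+Yb)=A_1(Y,x),\qquad A_2(Y,x+Yb)=A_2(Y,x)+A_1(Y,x)b .
$$

The first identity shows that $A_1$ depends only on $Y$. The second shows that $A_1$ vanishes on $\ker Y$. The estimator therefore equals $(MY,Mx+c_0)$, where $M$ and $c_0$ depend only on $Y$.

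Take $\Sigma=I$, and let the only non-zero entry of $\Theta$ be in position $(i,k)$. As this entry tends to infinity, bounded risk forces the $i$th column of $M-I$ to vanish almost surely. Hence $M=I$, and the risk is $nk+E\|c_0\|^2$. Thus $\mathcal R=nk$ when $k>n$. ∎

*Verification of Remark 3.* A fully equivariant estimator satisfies $B(WQ)=B(W)Q$ for every orthogonal $Q$. By (7), $WQ$ and $W$ have the same law. Averaging over $Q$ replaces $\Lambda$ in (17) by $k^{-1}(\sum_jw_j)I=(n-1)I$. Step 3 then gives the lower bound $(1-o(1))n^2s/(n+s)$. ∎

### B.2 Proof for Section 3

**Proof of Theorem 3.** Integrate out the means and $\Sigma$. The posterior density of $\kappa=(\kappa_1,\dots,\kappa_n)$ with respect to its prior is proportional to

$$
\prod_{i=1}^n\kappa_i^{k/2}\;Q(\kappa)^{-(n+\nu)/2},\qquad Q(\kappa)=\det\Big(\Phi+\sum_i\kappa_iX_iX_i^\top\Big).
$$

Take $\theta_1=\dots=\theta_q=tz$ for a fixed $z\ne0$, and let the other means vanish. Fix the noise and let $t\to\infty$.

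The matrix $X$ is a rank-one perturbation, of size $O(t)$, of a fixed matrix. Hence $Q(\kappa)\le\det(\Phi+X^\top X)\le C_1t^2$. In the other direction, for large $t$,

$$
Q(\kappa)\ge\det(\Phi)\sum_{i\le q}\kappa_iX_i^\top\Phi^{-1}X_i\ge C_2t^2\prod_{i\le q}\kappa_i^{1/q}.
$$

Here $C_1,C_2>0$ do not depend on $t$ or $\kappa$. It follows that

$$
E(\kappa_1\mid X)\ge\Big(\frac{C_2}{C_1}\Big)^{(n+\nu)/2}
\frac{E_{\rm prior}\big(\kappa_1\prod_{i\le n}\kappa_i^{k/2}\big)}{\big\{E_{\rm prior}\,\kappa_1^{\,k/2-(n+\nu)/(2q)}\big\}^q}.
$$

By (iii), the denominator is finite because $(n+\nu)/(2q)-k/2<a$. Thus $E(\kappa_1\mid X)$ stays bounded away from zero.

The estimation error in the first row is $(X_1-\theta_1)-E(\kappa_1\mid X)X_1$. Its norm tends to infinity for every value of the noise. By Fatou's lemma, the risk tends to infinity. ∎

## References

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *Proc. ITCS 2020*.

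Bandyopadhyay, R. and Ghosh, M. (2026). Asymptotic minimax estimation of sparse normal means with unknown variances. arXiv:2607.29498.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.* 27.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

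Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54.

Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. *Bayesian Anal.* 12.

Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.* 34.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities, I. *J. Multivariate Anal.* 10.

Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28.

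Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.

Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Perlman, M. D. and Olkin, I. (1980). Unbiasedness of invariant tests for MANOVA and other multivariate problems. *Ann. Statist.* 8.

Qin, Z. and Ghosh, M. (2024). Global-local shrinkage priors for asymptotic point and interval estimation of normal means under sparsity. *Sankhyā A* 86.

Szarek, S. J. (1991). Condition numbers of random matrices. *J. Complexity* 7.

van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. *Electron. J. Stat.* 8.

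Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.

Zhang, R. and Ghosh, M. (2019). Ultra high-dimensional multivariate posterior contraction rate under shrinkage priors. arXiv:1904.04417.
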